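# On the complexity of deterministic convex minimization from inexact function values

Claude

*Autonomous unpublished manuscript*

We study how many evaluations a deterministic method needs to find an $\epsilon$–minimizer, or a conditional $\epsilon$–subgradient, of a convex 1–Lipschitzian function on the unit ball of $\mathbb R^n$, when each value may have an error $\eta\le 2^{-14}\epsilon$. The logarithm of this number is $n\min\{\eta/\epsilon^3,\sqrt{\eta/\epsilon}\}$, up to factors and additive terms polylogarithmic in $n/\epsilon$. The main ingredient is a new method which attains the second term on any convex body, for bounded convex functions that need not be Lipschitzian. Only evaluations are counted, not arithmetic operations.

**Keywords:** conditional $\epsilon$–subgradient, nondifferentiable optimization, roundoff error, oracle complexity.

## 1. Introduction

In this paper we ask what it costs to minimize a convex function deterministically when only inexact values of it are available. The question comes from the method of Baghdadi [1], which uses no formula for subgradients. Each of its steps takes a conditional $\epsilon$–subgradient, computed from finitely many values by a procedure of Shor [16, §1.3]. In [1] roundoff is neglected and the evaluations are not counted. We keep the errors and count the evaluations.

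We recall the notion used in [1].

DEFINITION 1.1 *Let $f$ be convex on a convex set $\Omega$ and let $x_0\in\Omega$. A vector $v$ is a conditional $\epsilon$–subgradient of $f$ at $x_0$ with respect to $\Omega$, written $v\in\partial_\epsilon^\Omega f(x_0)$, if*
$$f(z)\ge f(x_0)+\langle v,z-x_0\rangle-\epsilon\quad\text{for all } z\in\Omega .$$

Let $B$ be the Euclidean unit ball and let $f:\mathbb R^n\to\mathbb R$ be convex and 1–Lipschitzian. A method may evaluate, at adaptively chosen points, a function $\tilde f$ about which it knows only that $|\tilde f-f|\le\eta$. Computation between evaluations is unrestricted. We consider two problems:

(M) find $x\in B$ with $f(x)\le\min_B f+\epsilon$;

(S) given $x_0\in B$, find $v\in\partial^B_\epsilon f(x_0)$.

Throughout, $C$ denotes positive absolute constants, not always the same.

THEOREM 1.1 *Let $n\ge2$, $0<\epsilon\le1/16$ and $0<\eta\le2^{-14}\epsilon$. For either problem, let $N$ be the least number of evaluations with which a deterministic method solves it for all $f$ and $\tilde f$. Then*
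$$2^{-14}\kappa\le\log(N+2)\le C(1+\kappa)\log^4(n/\epsilon),\qquad \kappa=n\min\Big\{\frac{\eta}{\epsilon^3},\sqrt{\frac\eta\epsilon}\Big\}.\tag{1.1}$$

For example, take $\epsilon=n^{-a}$ and $\eta=\epsilon n^{-b}$ with fixed $a\ge1/2$ and $0<b<2$. Then
$$N=\exp\big(n^{1-b/2+o(1)}\big).$$
So the theorem describes the whole passage from tractability to exhaustive search.

Deterministic methods of polynomial complexity that tolerate sufficiently small errors go back to Nemirovsky and Yudin [12]; see also [6]. For exact values, Protasov [13] uses $O(n^2\log n\log(1/\epsilon))$ evaluations, and Kerger [9] proved a nearly matching lower bound. Lee, Sidford and Vempala [10] reach a nearly quadratic count with very small errors by using randomization.

Larger errors have been studied for randomized methods. Simulated annealing has polynomial complexity when $\eta$ is of order $\epsilon/n$ (Belloni, Liang, Narayanan and Rakhlin [4]). Risteski and Li [15] showed that the randomized threshold for polynomial complexity is $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$, up to logarithms; see also [17]. By the case $b=1$ above, derandomizing [4] costs $\exp(n^{1/2+o(1)})$ evaluations. A comparable price of determinism is known for the approximation of volume [3, 5].

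The main contribution is the upper bound with exponent $n\sqrt{\eta/\epsilon}$ at every error level (Theorem 3.1). At levels such as $\eta=\epsilon/n$ we know of no earlier deterministic bound that is subexponential in $n$ when $\epsilon=1/n$.

The method keeps a finite set of candidates, with no convex localization set. It works at weighted averages of roughly $m\approx\sqrt{\epsilon/\eta}$ candidates. Such an average has so many representations that it carries only about $n/m$ bits of information about any one summand. Consequently, about $e^{n/m}$ evaluations near it yield lower bounds for $f$ at a great many candidates at once.

Several devices are borrowed. Moving uphill in order to get lower bounds appears in [6, 12]. Hiding a direction behind a radial function is the idea of the lower bounds in [15, 17]. Entropy increments of convolution powers are used as in [8]. The potential $V$ in §3 is a pessimistic estimator in the sense of [14].

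Section 2 contains two short results: the upper bound for low accuracy, and the lower bound. The new method and the proof of Theorem 1.1 are given in §3. We close in §4 with remarks on implementation and scope.

## 2. Two results concerning conditional ϵ–subgradients

The first proposition gives a substitute for Shor's procedure that tolerates errors.

PROPOSITION 2.1 *Let $k\in\{1,\dots,n\}$, $0<\epsilon\le1$ and $\eta\le2^{-14}\epsilon^3k/n$. Then $Cn^2\epsilon^{-2}3^k$ evaluations suffice to solve (S) with $\|v\|\le2$.*

PROOF. We may assume $\eta=2^{-14}\epsilon^3k/n$. Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In the unit sphere of each block take a 1–net of at most $3^k$ points, and let $U$ be the union of these nets. Then
$$\max_{u\in U}\langle p,u\rangle\ge\tfrac13\sqrt{k/n}\,\|p\|\quad\text{for all }p .$$

Put $\rho=\epsilon/8$, $h=\sqrt{\eta\rho}$ and $\varphi(y)=\tilde f(y)-\|y-x_0\|^2/(2\rho)$. Starting from $x_0$, replace $y$ by $y+hu$, $u\in U$, as long as this raises $\varphi$ by at least $\eta$. Since $\varphi\le\varphi(x_0)+\rho/2+2\eta$, there are at most $Cn/\epsilon^2$ moves.

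At the last point $y$, put $v=(y-x_0)/\rho$ and take $g\in\partial f(y)$. For every $u\in U$,
$$h\langle g-v,u\rangle\le3\eta+h^2/(2\rho)=3.5\,\eta .$$
Hence $\|g-v\|\le10.5\sqrt{n\eta/(k\rho)}\le\epsilon/4$. Thus $\|v\|\le2$ and $\|y-x_0\|\le\epsilon/4$. For $z\in B$,
$$f(z)\ge f(x_0)+\langle g,z-x_0\rangle-2\|y-x_0\|\ge f(x_0)+\langle v,z-x_0\rangle-\epsilon.\qquad\square$$

PROPOSITION 2.2 *If $0<\eta\le\epsilon\le1/16$, a deterministic method solving (M) or (S) with $N$ evaluations satisfies $\log(N+2)\ge2^{-14}\kappa$.*

PROOF. Define $\theta,\rho>0$ by $\rho=64\max\{\epsilon,\theta\}$ and $\theta\rho=\sqrt{\eta/\epsilon}$. Then $\theta\le1/8$ and $n\theta^2\ge2^{-12}\kappa$. Let
$$\psi(x)=\frac{32\epsilon}{\rho^2}\max_{0\le s\le\rho}\big(s\|x\|-s^2/2\big).$$
This function is convex, nonnegative and differentiable. Its gradient is radial and has norm at most $32\epsilon/\rho\le1/2$.

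Run the method with the answers $\psi$, taking $x_0=0$ in (S). Let $X$ consist of $0$, the points evaluated and, in (M), the output.

Suppose that $\log(N+2)\le n\theta^2/4$. A spherical cap $\{u:\langle u,e\rangle\ge\theta\}$, $\|e\|=1$, has measure at most $e^{-n\theta^2/2}$ [2]. Hence some unit vector $u$ satisfies
$$|\langle u,q-p\rangle|\le\theta\|q-p\|\quad\text{for all }p,q\in X .$$
In (S), choose the sign of $u$ so that $\langle v,u\rangle\ge0$ for the output $v$.

Put $c_p=8\epsilon$ if $\|p\|\le\rho/2$ and $c_p=0$ otherwise. Define
$$a_p(x)=\psi(p)+\langle\nabla\psi(p)-c_pu,\,x-p\rangle,\qquad f=\max_{p\in X}a_p .$$
Then $f$ is convex and 1–Lipschitzian, and $f\ge\psi\ge0$ on $X$.

Let $\|p\|\le\rho/2$. Along any ray from $p$, the function $\psi$ is convex and has second derivative $32\epsilon/\rho^2$ up to distance $\rho/2$. Its tangent at distance $s=\theta\rho^2/4$ gives
$$\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle\ge\frac{32\epsilon}{\rho^2}\Big(s\|q-p\|-\frac{s^2}2\Big)=8\epsilon\theta\|q-p\|-\eta .$$
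So $a_p\le\psi+\eta$ on $X$. For the other $p$ we have $a_p\le\psi$. The answers are therefore admissible for $f$.

Finally, $\langle\nabla\psi(p),u\rangle\le32\epsilon\theta/\rho\le\epsilon/2$, and so
$$a_p(u)\le-\frac{16\epsilon}{\rho^2}\min\{\|p\|,\rho\}^2+\frac\epsilon2-c_p\big(1-\theta\|p\|\big)\le-3\epsilon$$
in both cases. Thus $f(u)\le-3\epsilon$, and the output is wrong in either problem. $\square$

## 3. The minimization method

We prove the main result for relative errors, which include the absolute errors of §1.

THEOREM 3.1 *Let $n\ge2$, $R\ge2$, $0<\epsilon\le1/2$ and $0\le\eta\le\epsilon/100$. Let $\Omega\subset\mathbb R^n$ be a known convex body and $f:\Omega\to[1,R]$ a convex function. Suppose that the available values satisfy $\tilde f\le f\le(1+\eta)\tilde f$. Then a deterministic method finds $x\in\Omega$ with $f(x)\le(1+\epsilon)\inf_\Omega f$ after at most*
$$\exp\Big(C\ell^4\big(1+n\sqrt{\eta/\epsilon}\,\big)\Big),\qquad\ell=\log(nR/\epsilon),\tag{3.1}$$
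*evaluations, all at points of $\Omega$.*

The proof uses two lemmas. All random variables below take finitely many values. The method only calculates with their distributions and never samples from them.

We write $P(\zeta\mid Y)$ for the conditional probability of the value taken by $\zeta$ given the value taken by $Y$. This is itself a random variable.

We say that $Y$ *conceals* $\zeta$ *with constants* $(K,\xi)$ if there is a probability measure $\omega$ with the following property. For each value $z$ of $\zeta$, the law of $Y$ given $\zeta=z$ is the sum of a measure bounded by $K\omega$ and a measure of mass at most $\xi$.

LEMMA 3.1 *(a) If $Y$ conceals $\zeta$, then so does, with the same constants, any function of $Y$ and of variables independent of $(\zeta,Y)$.*

*(b) If $Y_1,\dots,Y_d$ are independent given $\zeta$, and each conceals $\zeta$ with constants $(K,\xi)$, then $(Y_1,\dots,Y_d)$ conceals $\zeta$ with constants $(K^d,d\xi)$.*

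*(c) If $Y$ conceals $\zeta$ with constants $(K,\xi)$, then $P(\zeta\mid Y)\le(2K/\xi)P(\zeta)$ with probability at least $1-3\xi$.*

PROOF. For (a) and (b), take images and products of the decompositions.

For (c), observe that wherever $P(y\mid z)>2K\omega(y)$, the measure of mass at most $\xi$ carries more than half of $P(y\mid z)$. So $P(Y\mid\zeta)>2K\omega(Y)$ has probability at most $2\xi$. Also, $P(Y)<\xi\omega(Y)$ has probability at most $\xi$. Outside these events,
$$\frac{P(\zeta\mid Y)}{P(\zeta)}=\frac{P(Y\mid\zeta)}{P(Y)}\le\frac{2K}{\xi}.\qquad\square$$

The second lemma says that, after discarding at most a quarter of a measure, a sum of independent points conceals every possible summand.

LEMMA 3.2 *Let $\mu$ be a finitely supported probability measure on $\mathbb R^n$, and let $M,r\ge1$ be integers. Suppose that sums of $M+1$ points of its support take at most $e^{H_0}$ values, where $H_0>0$. Then there is a probability measure $\nu\le\frac43\mu$ such that a sum of $rM+1$ independent points with law $\nu$ conceals each summand with constants*
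$$(K,2^{-r}),\qquad K=r\exp(10H_0/M+2).$$

PROOF. Let $H$ denote entropy and $|\sigma|$ the mass of a measure $\sigma$. Over the nonzero measures $0\le\sigma\le\mu$, maximize
$$J(\sigma)=\log|\sigma|-\frac1{4H_0}H\big((\sigma/|\sigma|)^{*(M+1)}\big).$$
The maximum is attained, because $J$ is continuous and tends to $-\infty$ as $|\sigma|\to0$. At a maximizer, $\log|\sigma|\ge J(\mu)\ge-1/4$. Hence $\nu=\sigma/|\sigma|\le\frac43\mu$.

Put $q=\nu^{*M}$ and $p=\nu^{*(M+1)}$. For $z$ in the support of $\nu$, let
$$D_z=\sum_xq(x)\log\frac{q(x)}{p(z+x)} .$$
Replace $\sigma$ by $\sigma-t|\sigma|\delta_z$, where $\delta_z$ is the unit mass at $z$. At $t=0$, the derivative of $p$ is $(M+1)(p-\delta_z*q)$. So the derivative of $J$ is
$$-1+\frac{M+1}{4H_0}\big(D_z-H(p)+H(q)\big),$$
and it must be nonpositive.

The difference $H(p)-H(q)$ is the mutual information between a sum of $M+1$ independent points and one of them. By independence, these $M+1$ informations add up to at most $H(p)\le H_0$. Therefore $D_z\le D:=5H_0/M$ for every $z$ in the support.

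Let $S$ have law $q$ and put $L=\log\big(q(S)/p(z+S)\big)$. Then $\mathbb EL\le D$ and $\mathbb EL_-\le\mathbb Ee^{-L}\le1$. By Markov's inequality, $L\le2D+2$ with probability at least $1/2$.

Now take independent copies $S_1,\dots,S_r$ of $S$. On the event that this inequality holds for $S_i$, the law of $z+S_1+\dots+S_r$ is bounded by $e^{2D+2}\nu^{*(rM+1)}$. The probability that it holds for no $i$ is at most $2^{-r}$. Summing over $i$ proves the lemma. $\square$

We shall also use the $\epsilon$–net theorem ([7]; [11, Theorem 10.2.4]) in the following form. For a finitely supported probability measure on $\mathbb R^d$ and $0<\alpha\le1/2$, some set of at most $C(d/\alpha)\log(1/\alpha)$ points of the support meets every open half-space of measure at least $\alpha$.

PROOF OF THEOREM 3.1.

**Step 1. Candidates and parameters.** By John's theorem [2], after an affine change of variables we have $B\subset\Omega\subset nB$. Put
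$$\Omega'=\Big(1-\frac{\epsilon}{8R}\Big)\Omega,\qquad Q=\lceil8R\sqrt n/\epsilon\rceil,\qquad Z_0=\Omega'\cap Q^{-1}\mathbb Z^n .$$
Then $\log|Z_0|\le Cn\ell$. Subgradients of $f$ at points of $\Omega'$ have norm at most $8R^2/\epsilon$.

For $x\in\Omega$, the ball of radius $\epsilon/(8R)$ about $(1-\epsilon/(4R))x$ lies in $\Omega'$ and contains a point $z\in Z_0$. By convexity, $f(z)\le f(x)+\epsilon/4$. Hence
$$\min_{Z_0}f\le(1+\epsilon/4)\inf_\Omega f.\tag{3.2}$$

Let $\lambda=\max\{25\eta/\epsilon,n^{-2}\}\le1/4$ and $k=n\sqrt\lambda\ge1$. It suffices to use $\exp(C\ell^4k)$ evaluations. We choose the following parameters:

- $T$ is the least integer with $(1+\lambda)^T>40R/\epsilon$;
- $r=\lceil C_0\ell\rceil$, where the absolute constant $C_0\ge4$ is fixed in Step 3;
- $W=2^j$ is the least power of two with $W^2\ge2Tr$;
- $M=\lfloor(8000\,rW\lambda)^{-1}\rfloor$.

Then $T\le C\ell/\lambda$ and $4\le W\le C\ell/\sqrt\lambda$.

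If $M=0$, then $\log|Z_0|\le C\ell^3k$. In this case we evaluate all of $Z_0$ and return the best point.

So assume $M\ge1$, and put $h=rM+1$ and $m=48h$. Then
$$80Wm\lambda\le1.\tag{3.3}$$
In particular $W,m\le n^2$. Let $K$ be as in Lemma 3.2, with $H_0=n\log(2(M+1)nQ+1)\le Cn\ell$. Define
$$G=\frac{40nR^2}\epsilon,\qquad A=GWm,\qquad\delta=\frac{\lambda\epsilon}{32G},\qquad\xi=2^{-r},$$
$$K_1=\frac{2K}\xi,\qquad K_2=\frac{2K^{j+3}}\xi,\qquad\alpha=\frac{\delta\xi}{K_2}.$$
Since $1/M\le C\ell^2\sqrt\lambda$ and $j\le C\ell$, we have
$$\log K_1\le C\ell^3k,\qquad\log(1/\alpha)\le C\ell^4k.\tag{3.4}$$

**Step 2. The outer iteration.** The method keeps a set $Z$ of candidates, initially $Z_0$. Write $b(\mu)$ for the barycentre of a probability measure $\mu$. An iteration begins by evaluating $\tilde f$ at $b(\mu_0)$, where $\mu_0$ is uniform on $Z$. It sets
$$\gamma=(1-\epsilon/4)\,\tilde f(b(\mu_0))\ge1/2 .$$

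Identify $z\in\mathbb R^n$ with $(z,1)\in\mathbb R^{n+1}$, and let $\tau(y)$ be the last coordinate of $y$. On the cone generated by $Z_0$, define
$$F(y)=\tau(y)\Big(\frac{f(y/\tau(y))}{\gamma}-1\Big),$$
and define $\tilde F$ from $\tilde f$ in the same way. One value of $\tilde F$ costs one evaluation. The function $F$ is convex and positively homogeneous, and
$$\tilde F\le F\le(1+\eta)\tilde F+\eta\tau,\qquad F\le2R\tau,\qquad F(b(\mu_0))\ge\epsilon/4.\tag{3.5}$$
For each $y\ne0$ in the cone, a subgradient of $f$ at $y/\tau(y)$ gives a linear form $g$ with
$$g\le F\ \text{ on the cone},\qquad g(y)=F(y),\qquad|g|\le G\ \text{ on }Z_0.\tag{3.6}$$

*Claim. Let $\mu$ be a probability measure on $Z_0$, and let $\Delta$ be a known number with $F(b(\mu))\ge\Delta\ge\epsilon/4$. With $\exp(C\ell^4k)$ evaluations we can find one of the following:*

*(a) a set $Z'\subset Z_0$ on which $F>0$, with $\mu(Z')\ge\delta/(2K_2)$;*

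*(b) a probability measure $\mu'\le3K_1\mu$ with $F(b(\mu'))\ge2\Delta$.*

Assume the claim. Apply it to $\mu_0$ with $\Delta=\epsilon/4$, and repeat it with $\mu'$ and $2\Delta$ whenever (b) occurs. By (3.5), case (b) occurs at most $\log_2(8R/\epsilon)$ times. By (3.4), we obtain a set $Z'$ with $\mu_0(Z')\ge\exp(-C\ell^4k)$ on which $f>\gamma$. Remove $Z'$ from $Z$.

After $\exp(C\ell^4k)$ iterations, $Z$ is empty. Among the points $b(\mu_0)$, return the point $x$ with the least value of $\tilde f$. The best point of $Z_0$ was removed at some iteration, so
$$\min_{Z_0}f>(1-\epsilon/4)\tilde f(x)\ge\frac{1-\epsilon/4}{1+\eta}f(x).$$
With (3.2), this gives $f(x)\le(1+\epsilon)\inf f$. It remains to prove the claim. Note that $\eta\le\Delta/25$ and $\eta\le1/200$.

**Step 3. Weighted sums.** Take $\nu$ from Lemma 3.2, and write $\mu=\frac34\nu+\frac14\nu'$, where $\nu'\le4\mu$ is a probability measure. Evaluate $\tilde F(b(\nu))$.

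If this value is at most $0.6\Delta$, then $F(b(\nu))\le\frac23\Delta$. Convexity gives $F(b(\nu'))\ge2\Delta$, which is case (b). So we assume from now on that
$$F(b(\nu))>0.6\Delta.\tag{3.7}$$

Consider the following independent objects:

- *main points* $z_1,\dots,z_m$, each with law $\nu$;
- *masks* $S_+,S_-,S_0,\dots,S_{j+1}$, each a sum of $h$ independent *mask points* with law $\nu$;
- simple random walks $X_0,X_1,\dots,X_m$ on $\mathbb Z$, starting at $0$.

Put $w_i=3W+X_i(t)$ and
$$y_t=\sum_{i=1}^mw_iz_i+e_t,\qquad e_t=(W+X_0(t))S_++(W-X_0(t))S_-+\sum_{d=0}^{j+1}2^dS_d .$$
The *state* at time $t$ is $s_t=(t,X(t),y_t)$. It records the weights and the sum, but not the summands.

The signs $\sigma_i=X_i(t+1)-X_i(t)$ are independent of $s_t$ and of all the points, and
$$y_{t+1}-y_t=\sum_{i=1}^m\sigma_iz_i+\sigma_0(S_+-S_-).\tag{3.8}$$

For $t\le T$, let $\mathcal A_t$ be the event that all the following hold:

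(i) $|X_i(t)|<W$ for $0\le i\le m$;

(ii) $P(\zeta\mid s_t)\le K_1\nu(\zeta)$ for every mask point $\zeta$;

(iii) $\xi\nu(z_i)\le P(z_i\mid s_t)\le K_2\nu(z_i)$ and $P(z_i\mid s_t,s_{t+1})\le K_2\nu(z_i)$ for $1\le i\le m$.

Under (i), all weights are positive, $w_i<4W$, $\tau(e_t)\le6Wh$ and $\tau(y_t)\le5Wm$.

We show that
$$\Pr(\mathcal A_t^c)\le Cmj\xi.\tag{3.9}$$
By Hoeffding's inequality, each condition in (i) fails with probability at most $2e^{-r}\le2\xi$. A mask point is concealed by its mask, and hence by $s_t$. So each condition in (ii) fails with probability at most $3\xi$, by Lemma 3.1. Each lower bound in (iii) fails with probability at most $\sum_{s,z}P(s)\,\xi\nu(z)=\xi$.

For the upper bounds in (iii), condition on $X(t)$ and $X(t+1)$, assuming (i), and fix $i$. The weights of $S_+$ and $S_-$ move in opposite directions. So one of these masks, say $S$, has weight $a$ at time $t$ and weight $a+\sigma_i$ at time $t+1$.

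The integer $w_i-a$ lies strictly between $0$ and $4W$. It therefore equals $\sum_{d\in I}2^d$ for some $I\subset\{0,\dots,j+1\}$. Hence $(y_t,y_{t+1})$ is a function of
$$z_i+S,\qquad z_i+S_d\quad(d\in I),$$
and of the remaining masks and main points.

By Lemmas 3.2 and 3.1(a),(b), both $(y_t,y_{t+1})$ and $y_t$ conceal $z_i$ with constants $(K^{j+3},(j+3)\xi)$. The walks are independent of the points. Lemma 3.1(c) now shows that each upper bound in (iii) fails with conditional probability at most $3(j+3)\xi$. This proves (3.9).

Write $P_s$ and $\mathbb E_s$ for conditioning on $s_t=s$. Call $s$ *good* if $P_s(\mathcal A_t^c)\le\delta$, and *bad* otherwise. A good state satisfies (i).

Define $V$ backwards in time. Put $V(s)=1$ if $s$ is bad, and $V(s)=0$ if $s$ is good and $t=T$. For the other states put
$$V(s)=(1+\eta)\,\mathbb E_sV(s_{t+1}).\tag{3.10}$$
Then $\mathbb EV(s_t)\le\Pr(s_t\text{ is bad})+(1+\eta)\mathbb EV(s_{t+1})$ for $t<T$. By (3.9) and Markov's inequality,
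$$A\,\mathbb EV(s_0)\le A(1+\eta)^T(T+1)\,Cmj\,\delta^{-1}\,2^{-r}.$$
Here $(1+\eta)^T\le(1+\lambda)^T\le50R/\epsilon$. The whole coefficient of $2^{-r}$ is bounded by a power of $nR/\epsilon$ that does not depend on $C_0$. We fix $C_0$ so large that
$$A\,\mathbb EV(s_0)\le\epsilon/8.\tag{3.11}$$

**Step 4. The ascent.** For a state $s$ satisfying (i), with sum $y$, put
$$\Phi(s)=\tilde F(y)-AV(s).$$
We have $\tilde F(y)\le10RWm\le A/2$. So a state with $\Phi(s)>0$ is good and has $V(s)\le1/2$.

All initial states have the same value $\tau(y_0)=\tau_0\ge3Wm$, and $\mathbb Ey_0=\tau_0b(\nu)$. By Carathéodory's theorem, $\mathbb E(y_0,V(s_0))$ is a convex combination of the vectors $(y,V(s))$ of at most $n+3$ initial states. Evaluate $\Phi$ at these states. By convexity, (3.5), (3.7) and (3.11), the best of them satisfies
$$\Phi(s)\ge\tau_0\frac{0.6\Delta-\eta}{1+\eta}-\frac\epsilon8\ge Wm\Delta\ge Wm\epsilon/4.\tag{3.12}$$
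Start from that state.

Let $s$ be the current state, at time $t<T$. Write $s'$ for the next state and $y'$ for its sum. Apply the $\epsilon$–net theorem, with parameter $\alpha$, to the $P_s$–law of $(y',V(s'))\in\mathbb R^{n+2}$. Let $\mathcal N$ be a set of next states representing the net.

Evaluate $\Phi$ at the good states of $\mathcal N$. If one of them has $\Phi(s')\ge(1+\lambda)\Phi(s)$, move to it. Otherwise stop.

Since $\Phi\le10RWm$, inequality (3.12) and the choice of $T$ force a stop before time $T$. By (3.4), the ascent uses $\exp(C\ell^4k)$ evaluations.

**Step 5. Lower bounds at the last state.** Let $s$ be the last state, $t$ its time and $y$ its sum. Put $\Phi=\Phi(s)\ge Wm\Delta$. Let $g$ be as in (3.6); the method does not know $g$. Define the known function
$$\beta(s')=A\big((1+\eta)V(s')-V(s)\big)+2\lambda\Phi .$$
By (3.10), $\mathbb E_s\beta=2\lambda\Phi$. Also $\beta\ge-A/2$, and by (3.8),
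$$|g(y'-y)|\le G(m+2h)\le A/2 .$$

We check that $g(y'-y)\le\beta(s')$ for $s'\in\mathcal N$. If $s'$ is bad, then $\beta(s')\ge A/2$ and there is nothing to prove. If $s'$ is good, then (3.5) and the stopping rule give
$$\begin{aligned}g(y'-y)&\le F(y')-F(y)\\&\le(1+\eta)\big(AV(s')+(1+\lambda)\Phi\big)+5\eta Wm-\Phi-AV(s)\\&\le\beta(s').\end{aligned}$$
The last inequality holds because $2\eta\Phi+5\eta Wm\le21(\eta/\epsilon)\Phi\le\lambda\Phi$.

The set $\mathcal U=\{s':g(y'-y)>\beta(s')\}$ corresponds to an open half-space that misses the net. Hence $P_s(\mathcal U)\le\alpha$. Moreover, for every next state,
$$g(y'-y)\le\beta(s')+A\,1_{\mathcal U}(s').\tag{3.21}$$

Fix $i\in\{1,\dots,m\}$ and a point $z$ with $P_s(z_i=z)>0$. Put $q_i(z)=P_s(\mathcal A_t^c\mid z_i=z)$. If $(z,s,s')$ satisfies (iii), Bayes' rule gives
$$P_s(s'\mid z_i=z)=P_s(s')\,\frac{P(z_i=z\mid s,s')}{P(z_i=z\mid s)}\le\frac{K_2}\xi P_s(s').$$
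Therefore $P_s(\mathcal U\mid z_i=z)\le q_i(z)+\delta$.

By (3.8) and the independence of the signs,
$$\mathbb E_s\big[(1\pm\sigma_i)(y'-y)\mid z_i=z\big]=\pm z .$$
Multiply (3.21) by $1\pm\sigma_i$, which lies in $[0,2]$, and take this conditional expectation. We obtain
$$\pm g(z)\le b_i^\pm(z):=\mathbb E_s\big[(1\pm\sigma_i)\beta(s')\mid z_i=z\big]+2A\big(q_i(z)+\delta\big).$$
The functions $b_i^\pm$ are known to the method. Since $s$ is good, $\mathbb E_sq_i(z_i)\le\delta$, and so
$$\mathbb E_s\big[b_i^+(z_i)+b_i^-(z_i)\big]\le4\lambda\Phi+8A\delta\le5\lambda\Phi .$$
Thus the known function $u_i=-b_i^-$ satisfies
$$u_i(z)\le g(z)\le F(z),\qquad\mathbb E_su_i(z_i)\ge\mathbb E_sg(z_i)-5\lambda\Phi.\tag{3.22}$$

**Step 6. The two cases of the claim.** Put $\bar e=\mathbb E_se_t$ and evaluate $\tilde F(\bar e)$.

Suppose first that $\tilde F(\bar e)\le3\Delta\tau(\bar e)$. By (3.5),
$$g(\bar e)\le F(\bar e)\le4\Delta\cdot6Wh=Wm\Delta/2\le\Phi/2 .$$
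On the other hand,
$$\Phi\le F(y)=g(y)=\sum_iw_i\,\mathbb E_sg(z_i)+g(\bar e).$$
By (3.22) and (3.3),
$$\sum_iw_i\,\mathbb E_su_i(z_i)\ge\Phi/2-20Wm\lambda\Phi\ge\Phi/4 .$$
So the method can select an index $i$ with $\mathbb E_su_i(z_i)\ge\Phi/(16Wm)\ge\epsilon/64$.

Let $Z'=\{z:u_i(z)>0\}$. By (3.22), $F>0$ on $Z'$. Since $u_i\le G$, we have
$$P_s(z_i\in Z')\ge\epsilon/(64G)\ge2\delta .$$
Condition (iii) and the goodness of $s$ give $P_s(z_i\in Z')\le K_2\nu(Z')+\delta$. Hence $\mu(Z')\ge\frac34\nu(Z')\ge\delta/(2K_2)$. This is case (a).

Suppose now that $\tilde F(\bar e)>3\Delta\tau(\bar e)$. Let $\pi$ be the average of the $P_s$–laws of the mask points, weighted in proportion to their coefficients in $e_t$. Then $b(\pi)=\bar e/\tau(\bar e)$, so $F(b(\pi))>3\Delta$.

By (ii) and the goodness of $s$, the measure $\min\{\pi,K_1\nu\}$ has mass $1-\delta'$ with $\delta'\le\delta$. Let $\mu'$ be its normalization. Then $\mu'\le2K_1\nu\le3K_1\mu$. By convexity and (3.5),
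$$(1-\delta')F(b(\mu'))\ge3\Delta-2R\delta\ge2\Delta .$$
This is case (b). The claim and the theorem are proved. $\square$

PROOF OF THEOREM 1.1. The lower bound is Proposition 2.2. For the upper bound, put $\ell=\log(n/\epsilon)$.

Let $\|v\|\le2$. The function $f_v=f-\langle v,\cdot\rangle-\tilde f(0)+5$ maps $B$ into $[1,9]$. Subtracting $\eta$ from its available values gives values as in Theorem 3.1, with relative error $4\eta$. Apply that theorem with accuracy $\epsilon/36$. It gives an $(\epsilon/4)$–minimizer $x$ of $f_v$ on $B$ after $\exp\big(C\ell^4(1+n\sqrt{\eta/\epsilon})\big)$ evaluations. For $v=0$ this solves (M).

To solve (S), we use the perceptron iteration. Start from $v=0$ and compute $x$ as above. If
$$\tilde f(x)-\tilde f(x_0)\ge\langle v,x-x_0\rangle-\epsilon/2,$$
then $v\in\partial_\epsilon^Bf(x_0)$ and we stop. Otherwise $\langle v-g,x-x_0\rangle>\epsilon/4$ for a fixed $g\in\partial f(x_0)$. Replacing $v$ by $v-\epsilon(x-x_0)/16$ then lowers $\|v-g\|^2$ by at least $\epsilon^2/64$. So $\|v\|\le2$ throughout, and there are at most $64/\epsilon^2$ replacements.

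If $\eta>2^{-17}\epsilon^3$, then $n\sqrt{\eta/\epsilon}\le C\kappa$, and (1.1) follows.

If $\eta\le2^{-17}\epsilon^3$, Proposition 2.1 also applies, with accuracy $\epsilon/2$. It solves (S) with $\exp\big(C(\ell+n\eta/\epsilon^3)\big)$ evaluations. For (M), use it in $\lceil16/\epsilon^2\rceil$ steps of the projected subgradient method on $B$, starting from $0$ with step $\epsilon/8$. By the standard estimate, the average iterate is an $\epsilon$–minimizer.

The better of the two bounds gives (1.1). $\square$

## 4. Remarks on the implementation of the method

1) The method of §3 needs $\Omega$, $R$, $\epsilon$ and a bound for $\eta$, but no Lipschitz constant. The measures $\nu$, the function $V$ and the nets are determined without further evaluations. We give no efficient way of computing them. Whether the arithmetic can also be kept within (3.1) remains open.

2) At high accuracy, the term $n\sqrt{\eta/\epsilon}$ in (3.1) is necessary on every convex body. Let $B\subset\Omega\subset nB$, $R\ge5$ and $\epsilon\le n^{-3/2}/16$. Repeat the proof of Proposition 2.2 with parameters $n\epsilon$ and $n\eta$, and use the function $3+f/n$. The output has value at least $3$, while the infimum is at most $3-3\epsilon$. Hence $\log(N+2)\ge2^{-14}\big(n\sqrt{\eta/\epsilon}-1\big)$.

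3) Theorem 3.1 also applies to inexact membership tests. Let $n\ge3$, and let $D$ be a convex body with $B\subset D\subset RB$. Suppose that a test accepts all points of $D$ and rejects all points outside $(1+\eta)D$, where $\eta\le\epsilon/C$. Bisection evaluates the gauge of $D$ with relative error $O(\eta+\epsilon/n^2)$. For a unit vector $a$, apply the theorem to $R$ times the gauge on $\{x\in RB:\langle a,x\rangle=1\}$. This maximizes $\langle a,\cdot\rangle$ over $D$ within the factor $1+\epsilon$, using a number of tests of the form (3.1).

4) The two sides of (1.1) differ by the factor $\log^4(n/\epsilon)$. The estimate is therefore not sharp when $1/\epsilon$ is exponentially large in a power of $n$. We do not know the exact logarithmic factor.
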